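# Causal Resilient Stabilizability of Linear Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A malfunctioning actuator may keep its full strength while ignoring the controller. A linear system with bounded inputs is resiliently stabilizable if the other actuators, reacting to the past and current outputs of the faulty one, can still drive every state to the origin. We prove that no algorithm decides this property. The result holds without state constraints, for one lost actuator and one fixed Hurwitz matrix of size 120, with actuator ranges that are intervals, not all symmetric. Among the resiliently stabilizable systems of our family, the delay caused by the malfunction has no computable bound. With symmetric ranges and controls strictly stronger than the faulty actuator, it is still undecidable whether a given target is reachable, and whether the origin is reachable before a given deadline. If the drift may be unstable, approximating the set of recoverable states to a tolerance written in binary is EXPTIME-hard. A three-room temperature control system illustrates the mechanism.

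## I. INTRODUCTION

When an actuator stops obeying the controller, its operator needs to know whether the system can still be brought to rest, and how long this will take. Can these questions be answered from the model? We study them for continuous-time linear systems with bounded inputs, in the framework of Bouvier and Ornik [1], [2]. The faulty actuator produces arbitrary inputs within its range. The controller measures these inputs in real time but does not know their future.

Without a malfunction, Brammer's conditions [3] determine whether every state can be driven to the origin. Without drift, the delay caused by one lost actuator is given by a linear program [4]. For general linear systems, [1] and [2] combine Brammer's conditions with Hájek's duality theorem [5]. They obtain criteria on ranks and eigenvectors, stated as necessary and sufficient in [1, Theorem 3] and [2, Theorem 4].

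However, Hájek's theorem concerns controllers that respond to the current undesirable input without remembering earlier ones. Memory is known to help in linear pursuit games [6], [7]. One could thus hope that a finer criterion would cover all causal controllers. We show that no criterion that an algorithm can evaluate does so.

Many control problems are undecidable for switched, saturated and other nonlinear dynamics [8], as are pursuit games with general computable dynamics [9]. For linear time-invariant systems, the closest results that we know concern point-to-point reachability with a single player. It is undecidable in discrete time when the input set is a finite union of affine subspaces [10]. For convex input sets, [10] and [11] give reductions from open problems on linear recurrences and exponential polynomials. In our result all input sets are intervals, and the property is global, so that its single-player counterpart is decidable by [3].

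We make three contributions.

1. Resilient stabilizability is undecidable, for a fixed Hurwitz matrix, one lost actuator and asymmetric actuator ranges.
2. In the same family, the delay has no computable bound, although the max-min reach time used in [1] is uniformly bounded. For symmetric ranges, reaching a given target and meeting a given deadline are undecidable.
3. For symmetric ranges and possibly unstable drift, even an approximate answer cannot be computed in time polynomial in the size of the data and the number of digits requested.

The undecidability results come from a reduction from probabilistic automata, which were used for switched systems in [12]. The proof goes through cones invariant under several matrices, whose existence is undecidable in general [13]. The new step is to obtain these matrices from one linear flow and one scalar adversary.

Section II formulates the problems and Section III gathers the tools. Section IV proves the undecidability results and Section V treats approximation. Section VI presents a three-room example on which the eigenvector criterion of [1], [2] fails.

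*Notation:* We write $co(X)$ and $\operatorname{int}(X)$ for the convex hull and the interior of $X$. Inequalities between vectors are componentwise. The vector of ones is $\mathbf 1$ and the coordinate vectors are $e_i$. A matrix is *stochastic* if it is nonnegative and its columns sum to one.

## II. PROBLEM STATEMENT

After the loss of one actuator, the dynamics are

$$\dot x = Ax + Bu + Cw, \qquad x(0)=x_0\in\mathbb R^n, \qquad u(t)\in\mathcal U, \quad w(t)\in\mathcal W=[-1,1], \tag{1}$$

where $C$ is a column and $\mathcal U$ is a product of compact intervals. An interval may be a single point, which allows constant inputs. All input signals are piecewise continuous.

**Definition 1.** A *controller* is a map $w(\cdot)\mapsto u(\cdot)$ such that, for every $t$, the restriction of $u$ to $[0,t]$ depends only on the restriction of $w$ to $[0,t]$.

**Definition 2.** A target $x_{goal}$ is *resiliently reachable* from $x_0$ if there is a controller such that, for every $w(\cdot)$, we have $x(T)=x_{goal}$ for some $T\ge0$. System (1) is *resiliently stabilizable* if $0$ is resiliently reachable from every $x_0$.

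The causality requirement is the standing assumption of [1, Section II] and is part of [2, Definition 2].

**Problem 1.** Given rational $A$, $B$, $C$ and $\mathcal U$, decide whether (1) is resiliently stabilizable.

To measure the delay, let $\tau(u,w)\in[0,\infty]$ be the first time at which $x=0$, and define

$$T_N^*(x_0):=\inf_{u,w}\tau, \qquad T_M^*(x_0):=\sup_w\inf_u\tau, \qquad T_C^*(x_0):=\inf_{\text{controllers}}\ \sup_w\tau .$$

The first two are the nominal and malfunctioning reach times of [1]. In $T_M^*$, the control is chosen once all of $w$ is known. The *causal reach time* $T_C^*$ is what a controller can guarantee. We have $T_N^*\le T_M^*\le T_C^*$.

**Problem 2.** Evaluate or bound $T_C^*(x_0)$.

An approximate answer may be enough in practice. The extent of the set of recoverable states in the direction $x_0$ is

$$\alpha^*(x_0):=\sup\{\alpha\ge0 : 0 \text{ is resiliently reachable from } \alpha x_0\}.$$

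**Problem 3.** Approximate $\alpha^*(x_0)$ to a given tolerance.

## III. PRELIMINARIES

As in [1], let $\mathcal Z:=\{z : z-Cw\in B\mathcal U \text{ for all } w\in\mathcal W\}$. Given $z\in\mathcal Z$, pick $u^\pm\in\mathcal U$ with $Bu^\pm\pm C=z$. The control $u=\frac{1+w}2u^++\frac{1-w}2u^-$ then gives $Bu+Cw=z$. Barycentric coordinates make this choice continuous in $z$ on any simplex contained in $\mathcal Z$.

In particular, if $0\in\mathcal Z$, the controller can *cancel* $w$ and obtain $\dot x=Ax$. It can thus hold the state at the origin once it gets there.

We use two results from the theory of computation. For matrices $M_1,\dots,M_5$ and a possibly empty word $\omega=i_1\cdots i_k$, write $M_\omega:=M_{i_k}\cdots M_{i_1}$.

**Theorem 1** (Rote [14, Theorem 2(b)])**.** *There are fixed rational stochastic matrices $M_1,\dots,M_5$ of size $6$ and a fixed rational probability vector $\pi$ for which the following problem is undecidable: given a rational $f\in[0,1]^6$, is there a word $\omega$ with $f^\top M_\omega\pi>1/2$?*

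We call such a word *accepted*.

**Theorem 2** (Goldwasser, Kalai and Rothblum [15])**.** *Every language in $\mathrm P$ has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space.*

As usual for space-bounded verifiers, coins and messages are read once. Theorem 2 is only needed in Section V.

We next give a condition under which the faulty actuator defeats every controller. Its proof is a stepwise construction in the manner of [7].

**Proposition 1.** *Let $A=-G^\top-\mu I$ with $\mu\in\mathbb R$. Let $\Psi\subset\mathbb R^n$ be nonempty and bounded, and set $\Phi(x):=\sup_{\psi\in\Psi}\psi^\top x$. Assume that*

*(a) $(I+G/\rho)\Psi\subseteq co(\Psi)$ for some $\rho>0$;*

*(b) for each $\psi\in\Psi$ there is $w_\psi\in\mathcal W$ with $\psi^\top(Bu+Cw_\psi)\ge0$ for all $u\in\mathcal U$.*

*If $\Phi(x_0)>0$, then against every controller there is a piecewise constant $w$ such that $\Phi(x(t))\ge\frac12e^{-\mu t}\Phi(x_0)$ for all $t\ge0$.*

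*Proof.* By (a), for $t\ge0$ the matrix $e^{Gt}=e^{-\rho t}\sum_k\frac{(\rho t)^k}{k!}(I+G/\rho)^k$ maps $\Psi$ into the closure of $co(\Psi)$. Hence $\Phi(e^{G^\top t}y)\le\Phi(y)$ for all $y$, or equivalently $\Phi(e^{-G^\top t}y)\ge\Phi(y)$ for all $y$.

Let $y(t):=e^{\mu t}x(t)$, so that $\dot y=-G^\top y+e^{\mu t}(Bu+Cw)$. Set $w(0)=0$ and divide each interval $[j,j+1]$ into steps of length $\delta=\delta_j$. At the start $t$ of a step, causality ensures that $y(t)$ is determined by the values of $w$ already chosen. Let $y':=e^{-G^\top\delta}y(t)$, choose $\psi\in\Psi$ with $\psi^\top y'\ge\Phi(y')-\delta^2$, and set $w=w_\psi$ on $(t,t+\delta]$. Then

$$y(t+\delta)=y'+\int_t^{t+\delta}e^{\mu s}\big(Bu(s)+Cw_\psi\big)\,ds+O(\delta^2),$$

with a constant that may depend on $j$ but not on the inputs. Multiplying by $\psi^\top$ and using (b) gives $\Phi(y(t+\delta))\ge\Phi(y(t))-O(\delta^2)$.

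The function $\Phi$ is Lipschitz, and $\dot y$ is bounded on $[j,j+1]$ independently of the inputs. Thus $\Phi(y(t))\ge\Phi(y(j))-K_j\delta_j$ on this whole interval, for some constant $K_j$. It suffices to take $K_j\delta_j\le2^{-j-2}\Phi(x_0)$. ∎

## IV. UNDECIDABILITY

We work with systems of the form

$$\dot x=Ax+u+bv+cw, \qquad A=-G^\top-\mu I, \qquad -\mathbf 1\le u\le u^{max}, \quad v\in[0,1], \tag{2}$$

where $c\in\{-1,1\}^n$ and $u^{max}\ge2\cdot\mathbf 1$. The controls are $u$ and $v$. Each coordinate has its own actuator, one more actuator acts along $b$, and the lost actuator acts on all coordinates. Taking $u=z-cw$ with $z\in[0,1]^n$ shows that

$$[0,1]^n+[0,1]\,b\ \subseteq\ \mathcal Z. \tag{3}$$

Hence $0\in\mathcal Z$ and $\operatorname{int}(\mathcal Z)\ne\emptyset$, as required in [1, Theorem 3].

### A. Obstructions to stabilizability

Let $\mathcal R(T)$ be the set of initial states from which some controller achieves $x(T)=0$ for all $w$. It is convex, because controllers can be averaged. It contains $0$ and grows with $T$, because $w$ can be canceled. Its polar cone

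$$\mathcal K(T):=\{\psi:\psi^\top x\le0 \text{ for all } x\in\mathcal R(T)\}$$

is closed and convex, and shrinks as $T$ grows. Let $\Pi_+$ and $\Pi_-$ be the projections onto the coordinates where $c_i=1$ and $c_i=-1$, respectively.

**Proposition 2.** *For system (2) and all $T,t>0$,*

*(a) every $\psi\in\mathcal K(T)$ satisfies $\psi\ge0$ and $b^\top\psi\ge0$;*

*(b) $e^{Gt}\mathcal K(T+t)\subseteq\mathcal K(T)$;*

*(c) $\Pi_\pm\mathcal K(T+t)\subseteq\mathcal K(T)$.*

*Proof.* For $z\in\mathcal Z$ and $0<\delta\le T$, the point $-\int_0^\delta e^{-As}z\,ds$ lies in $\mathcal R(T)$. Dividing by $\delta$ and letting $\delta\to0$ gives $\psi^\top z\ge0$ for $\psi\in\mathcal K(T)$. With (3), this proves (a).

Canceling $w$ during a time $t$ shows that $e^{-At}\mathcal R(T)\subseteq\mathcal R(T+t)$. Since $e^{-A^\top t}=e^{\mu t}e^{Gt}$, we obtain (b).

For (c), we may assume $\mathcal K(T)\ne\{0\}$. Let $\mathcal K_\pm:=\{\psi\in\mathcal K(T):\Pi_\pm\psi=\psi\}$. These cones lie in complementary subspaces, so $\mathcal K_++\mathcal K_-$ is closed. It suffices to show that this sum contains $\mathcal K(T+t)$.

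Suppose that some $\psi_0\in\mathcal K(T+t)$ lies outside it. By separation, there is $x$ with $\psi_0^\top x>0$ and $\psi^\top x\le0$ on $\mathcal K_++\mathcal K_-$. By (a), after subtracting a small multiple of $\mathbf 1$ from $x$, we still have $\psi_0^\top x>0$, and $\psi^\top x<0$ for every nonzero $\psi\in\mathcal K_+\cup\mathcal K_-$.

On the compact set $\{\psi\in\mathcal K(T):\mathbf 1^\top\psi=1\}$, the function $\psi^\top(\mathbf 1\mp c)$ is nonnegative and vanishes only on $\mathcal K_\pm$, where $\psi^\top x<0$. Hence, for $a>0$ large enough, both functions $\psi^\top\big(x-a(\mathbf 1\mp c)\big)$ are negative on this set. The segment

$$\Sigma:=\{x-a\mathbf 1+a\bar wc:\ \bar w\in[-1,1]\}$$

therefore lies in the interior of the polar cone of $\mathcal K(T)$. By the bipolar theorem, this polar cone is the closure of the convex cone $\Gamma:=\bigcup_{s>0}s\mathcal R(T)$. A convex set and its closure have the same interior, so $\Sigma\subset\operatorname{int}(\Gamma)$.

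Choose a polytope $\mathcal P$ with vertices in $\Gamma$ such that $\Sigma\subset\operatorname{int}(\mathcal P)$. Then $\varepsilon\mathcal P\subseteq\mathcal R(T)$ for all small $\varepsilon>0$. Start from $\varepsilon x$ and apply $u=-\mathbf 1$, $v=0$ during a time $\varepsilon a$. If $\bar w$ is the mean of $w$ over this interval, the state reached is

$$\varepsilon(x-a\mathbf 1+a\bar wc)+O(\varepsilon^2),$$

uniformly in $w$. For small $\varepsilon$ it lies in $\varepsilon\mathcal P$. Thus $\varepsilon x\in\mathcal R(T+\varepsilon a)\subseteq\mathcal R(T+t)$, which contradicts $\psi_0^\top x>0$. ∎

Parts (a) and (b) only use inputs from $\mathcal Z$. Part (c) uses memory: the controller lets $w$ act, observes the result, and corrects it later. Combining the projections with the flow gives two more operations. Split $G=D+J$, with

$$D:=\Pi_+G\Pi_++\Pi_-G\Pi_-, \qquad J:=\Pi_+G\Pi_-+\Pi_-G\Pi_+ .$$

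**Corollary 1.** *If $T'>T>0$ and $t>0$, then $J\mathcal K(T')\subseteq\mathcal K(T)$ and $e^{Dt}\mathcal K(T'+t)\subseteq\mathcal K(T)$.*

*Proof.* We have

$$J=\lim_{s\to0^+}\frac{\Pi_+e^{Gs}\Pi_-+\Pi_-e^{Gs}\Pi_+}{s}, \qquad e^{Dt}=\lim_{k\to\infty}\big(\Pi_+e^{Gt/k}\Pi_++\Pi_-e^{Gt/k}\Pi_-\big)^k .$$

The second limit holds because the matrix in parentheses is $I+Dt/k+O(k^{-2})$. By Proposition 2, a factor $e^{Gs}$ lowers the horizon by $s$, and a projection lowers it by an arbitrarily small amount. Sums and limits remain in the closed convex cones $\mathcal K(\cdot)$. ∎

**Corollary 2.** *If $\mathcal K(T)=\{0\}$, then $0\in\operatorname{int}(\mathcal R(T))$. If moreover $A$ is Hurwitz, then (2) is resiliently stabilizable and $T_C^*$ is finite everywhere.*

*Proof.* If $0$ were on the boundary of $\mathcal R(T)$, a supporting hyperplane would give a nonzero element of $\mathcal K(T)$. When $A$ is Hurwitz, the controller cancels $w$ until $e^{At}x_0\in\mathcal R(T)$. ∎

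### B. Resilient stabilizability

We now choose $G$ so that the operations of Corollary 1 run the automaton of Theorem 1. We first encode its five letters, and a reset, with two matrices. For $\phi=(\phi_1,\dots,\phi_5)\in(\mathbb R^6)^5=\mathbb R^{30}$, let

$$S_0\phi:=\Big(\sum_{k=1}^5M_k\phi_k,\,0,\,0,\,0,\,0\Big), \qquad S_1\phi:=\big((\mathbf 1^\top\phi_5)\pi,\ \phi_1,\ \phi_2,\ \phi_3,\ \phi_4\big).$$

Both matrices are stochastic. With $\hat\pi:=(\pi,0,0,0,0)$ and $1\le k\le5$,

$$S_1^5S_0\phi=(\mathbf 1^\top\phi)\,\hat\pi, \qquad S_0S_1^{k-1}(\phi_1,0,0,0,0)=(M_k\phi_1,0,0,0,0). \tag{4}$$

Split $\mathbb R^{120}$ into four blocks of size 30 and define

$$S:=\begin{pmatrix}0&0&0&I\\ I/2&0&0&0\\ I/2&0&0&0\\ 0&S_0&S_1&0\end{pmatrix}, \qquad c:=\begin{pmatrix}\mathbf 1\\ \mathbf 1\\ -\mathbf 1\\ -\mathbf 1\end{pmatrix}, \qquad G:=S-I, \qquad \mu:=3. \tag{5}$$

Since $S$ is stochastic, $A=-S^\top-2I$ is Hurwitz and $A\mathbf 1=-3\cdot\mathbf 1$. Given $f\in[0,1]^6$, let the first six entries of $b$ be $\frac12\mathbf 1-f$, and let the others be zero.

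**Theorem 3.** *Consider system (2) with the data (5) and any $u^{max}\ge2\cdot\mathbf 1$.*

*(a) If some word is accepted, then $0\in\operatorname{int}(\mathcal R(T))$ for every $T>0$, and the system is resiliently stabilizable with $T_C^*$ finite everywhere.*

*(b) If no word is accepted, then the origin is not resiliently reachable from $s\mathbf 1$ for any $s>0$.*

*Hence Problem 1 is undecidable, even when $A$ is Hurwitz, $0\in\mathcal Z$, $\operatorname{int}(\mathcal Z)\neq\emptyset$, and all the data are fixed except six entries of one column of $B$.*

*Proof.* (a) For $t>0$, let $E_t:=e^te^{Dt}$. Since $(D+I)^2=0$, we have $E_t=I+t(D+I)$. In terms of the four blocks of $\psi$,

$$J\psi=\big(\psi_4,\ 0,\ \tfrac12\psi_1,\ S_0\psi_2\big), \qquad E_t\psi=\big(\psi_1,\ \psi_2+\tfrac t2\psi_1,\ \psi_3,\ \psi_4+tS_1\psi_3\big).$$

Write $\langle\phi\rangle:=(\phi,0,0,0)$ for $\phi\in\mathbb R^{30}$. Substitution gives

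$$JJE_t\langle\phi\rangle=\tfrac t2\langle S_0\phi\rangle, \qquad JE_tJ\langle\phi\rangle=\tfrac t2\langle S_1\phi\rangle .$$

Let $\mathcal F(T):=\{\phi:\langle\phi\rangle\in\mathcal K(T)\}$. Since $t$ can be arbitrarily small, Corollary 1 yields

$$S_0\mathcal F(T')\cup S_1\mathcal F(T')\subseteq\mathcal F(T) \qquad\text{whenever } T'>T>0. \tag{6}$$

Suppose that $\mathcal K(T)$ contains some $\psi\ne0$. Since $\psi\ge0$, for every $t>0$ one of $\psi$, $E_t\psi$, $J\psi$ and $E_tJ\psi$ has a nonzero fourth block $\phi$. The matrix $J\Pi_-$ maps that vector to $\langle\phi\rangle$. Taking $t$ small, we find a nonzero $\phi\ge0$ in $\mathcal F(T/2)$.

By (6) and the first identity in (4), $\hat\pi\in\mathcal F(T/3)$. By the second identity, $(M_\omega\pi,0,0,0,0)\in\mathcal F(T/4)$ for every word $\omega$. Proposition 2(a) then gives $\frac12-f^\top M_\omega\pi\ge0$ for every $\omega$, contrary to our assumption. Thus $\mathcal K(T)=\{0\}$ and Corollary 2 applies.

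(b) Let $\Psi_j$ be the set of vectors of $\mathbb R^{120}$ with three zero blocks and one block equal to $S_{a_k}\cdots S_{a_1}\hat\pi$, where $0\le k\le j$ and $a_1,\dots,a_k\in\{0,1\}$. Let $\Psi:=\bigcup_j\Psi_j$. By (5),

$$S\Psi_j\subseteq co(\Psi_{j+1}). \tag{7}$$

Each $\psi\in\Psi$ is a probability vector with $w_\psi:=c^\top\psi\in\{-1,1\}$. Since $u\ge-\mathbf 1$,

$$\psi^\top(u+bv+cw_\psi)\ \ge\ v\,b^\top\psi. \tag{8}$$

By induction on $k$, the vector $S_{a_k}\cdots S_{a_1}\hat\pi$ has a single nonzero sub-block of size 6, equal to $M_\omega\pi$ for a word of length at most $k$. For $\psi\in\Psi_j$, the number $b^\top\psi$ is therefore either $0$ or $\frac12-f^\top M_\omega\pi$ with $|\omega|\le j$.

If no word is accepted, then $b^\top\psi\ge0$ on $\Psi$, and Proposition 1 applies with $\rho=1$. Since $\Phi(s\mathbf 1)=s>0$, against any controller some $w$ keeps the state nonzero forever.

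Finally, take $u^{max}=2\cdot\mathbf 1$. Then only $b$ depends on $f$, and Theorem 1 gives the last assertion. ∎

The systems in case (b) have $0$ on the boundary of $\mathcal Z$. This is unavoidable, since a Hurwitz system with $0\in\operatorname{int}(\mathcal Z)$ is resiliently stabilizable [1, Corollary 3].

### C. Causal reach time

We turn to Problem 2. In our family, a long accepted word translates into a long delay, which $T_M^*$ does not detect.

**Theorem 4.** *Consider the systems of Theorem 3 with $u^{max}=2\cdot\mathbf 1$.*

*(a) There is a constant $T_*$ such that $T_N^*(\mathbf 1)\le T_M^*(\mathbf 1)\le T_*$ for all $f$.*

*(b) If the shortest accepted word has length $\ell$, then $\frac{\ln2}{4}\,\ell\le T_C^*(\mathbf 1)<\infty$.*

*Consequently, no total computable function of $f$ bounds $T_C^*(\mathbf 1)/T_N^*(\mathbf 1)$, or $T_C^*(\mathbf 1)/T_M^*(\mathbf 1)$, on the resiliently stabilizable systems of the family.*

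*Proof.* (a) The vectors that are constant on each of the four blocks form an $A$-invariant subspace containing $\mathbf 1$ and $c$. Take $v=0$ and $u$ in this subspace. We obtain a system of the form (2) in $\mathbb R^4$, in which $I$, $S_0$ and $S_1$ in (5) are replaced by $1$. It does not depend on $f$. We keep the names $A$, $G$, $c$ for its data.

Fix $w$ and $T$. The values of $e^{-AT}x(T)=\mathbf 1+\int_0^Te^{-At}(u+cw)\,dt$ form a convex set $\mathcal Y$ as $u(\cdot)$ varies. For every $\psi$,

$$\inf_{y\in\mathcal Y}\psi^\top y\le\mathbf 1^\top\psi-\int_0^Te^{3t}g(e^{Gt}\psi)\,dt, \qquad g(\psi):=\sum_i\max(\psi_i,-2\psi_i)-|c^\top\psi| .$$

The function $g$ is nonnegative, and $g(\psi)=0$ only if $\psi\ge0$ and one of $\Pi_\pm\psi$ is zero. For such a $\psi\ne0$, all entries of $e^{Gt}\psi$ are positive when $t>0$, because $G+I$ is nonnegative and irreducible. By compactness and homogeneity, there is $\gamma>0$ with $\int_0^1g(e^{Gt}\psi)\,dt\ge\gamma\|\psi\|_1$ for all $\psi$.

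Moreover, $\|e^{Gk}\psi\|_1\ge|\mathbf 1^\top e^{Gk}\psi|=|\mathbf 1^\top\psi|$. For an integer $T=T_*\ge1+1/\gamma$, the infimum above is thus at most $-\gamma\|\psi\|_1$. No hyperplane separates $0$ from $\mathcal Y$, even weakly, so $0\in\mathcal Y$.

(b) Finiteness is part of Theorem 3. Let $\ell\ge1$ and $T>T_C^*(\mathbf 1)$, so that $\mathbf 1\in\mathcal R(T)$. On $\mathbb R^{\ell+1}$ with basis $e_0,\dots,e_\ell$, define $S'e_j:=e_{\min(j+1,\ell)}$. Append to (2) the equation

$$\dot\theta=-(S'^\top+2I)\theta+e_\ell, \qquad \theta(0)=-\int_0^Te^{(S'^\top+2I)t}e_\ell\,dt .$$

Then $\theta(T)=0$, so some controller drives $(x,\theta)$ to the origin for all $w$.

Consider the vectors $(\psi,e_j)$ with $j<\ell$ and $\psi\in\Psi_j$, together with the vectors $(\psi,e_\ell)$ with $\psi\in\Psi$. By (7), they satisfy assumption (a) of Proposition 1. They satisfy assumption (b) by (8). Indeed, $b^\top\psi\ge0$ when $j<\ell$, and when $j=\ell$ the constant input contributes $1\ge|b^\top\psi|$.

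Proposition 1 therefore forces $\Phi(\mathbf 1,\theta(0))\le0$. Evaluating at $(\langle\hat\pi\rangle,e_0)$ gives

$$1\le-e_0^\top\theta(0)=\int_0^Te^{2t}\sum_{k\ge\ell}\frac{t^k}{k!}\,dt\le2^{-\ell}\int_0^Te^{4t}dt\le2^{-\ell}e^{4T},$$

which proves (b).

By (a) and (b), a computable bound on either ratio would give a computable bound on $\ell$. Testing all words up to that length would then contradict Theorem 1. ∎

### D. Symmetric inputs

The quantitative bounds of [1] are derived for unit bounded inputs, a Hurwitz matrix and $0\in\operatorname{int}(\mathcal Z)$. Resilient stabilizability is automatic in this setting, but targets and deadlines remain undecidable. With $A$, $b$, $c$ as in Theorem 3, consider

$$\dot y=Ay+B\tilde u+cw, \qquad B:=\big[\operatorname{diag}(2\cdot\mathbf 1-b/2)\quad b/2\big], \qquad \tilde u(t)\in[-1,1]^{121}. \tag{9}$$

Here $0\in\operatorname{int}(\mathcal Z)$, because $2-b_i/2>1$ for all $i$.

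**Theorem 5.** *For system (9), each of the following properties holds if and only if some word is accepted, and is thus undecidable:*

*(a) the target $-\frac13\mathbf 1$ is resiliently reachable from the origin;*

*(b) $T_C^*(\mathbf 1)<\frac13\ln4$.*

*Proof.* Take $u^{max}=3\cdot\mathbf 1-b$. Then $\mathbf 1+B\tilde u$ ranges over the same set as $u+bv$ in (2), through an affine change of controls. Since $A\mathbf 1=-3\cdot\mathbf 1$, whenever $\dot\zeta=-3\zeta-1$ the change of variables $x=y-\zeta(t)\mathbf 1$ turns (9) into (2).

With $\zeta\equiv-1/3$, property (a) says that the origin of (2) is resiliently reachable from $\frac13\mathbf 1$. Theorem 3 gives the claim.

With $\zeta(t)=(e^{3(T-t)}-1)/3$, we have $x(T)=y(T)$, and $y(0)=\mathbf 1$ becomes $x(0)=s(T)\mathbf 1$ with $s(T):=(4-e^{3T})/3$. Let $T_0:=\frac13\ln4$. Property (b) holds exactly when $s(T)\mathbf 1\in\mathcal R(T)$ for some $T<T_0$.

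If no word is accepted, this is impossible because $s(T)>0$. Otherwise $\mathcal R(T_0/2)$ is a neighborhood of $0$, and the inclusion holds for $T$ close to $T_0$ because $s(T_0)=0$. ∎

## V. APPROXIMATE REACHABILITY

The previous results concern exact questions. We now show that allowing a tolerance does not lead to a polynomial-time algorithm. In this section $A$ is not assumed to be Hurwitz.

We first express an exponential-time computation as a relation between vertices of a cube. Affine functions on the cube are extended affinely to the whole space.

**Proposition 3.** *Let $L$ be a language in $\mathrm{EXPTIME}$. From an input word one can compute in polynomial time an integer $H\ge1$, a point $X^0\in\{\pm1\}^N$ with $N\ge2$, and a formula $\varphi(X,Y)$ in conjunctive normal form on $\{\pm1\}^{2N}$, with the following properties.*

*(a) If the word is in $L$, there is a set $\mathcal S\ni X^0$ such that $0\in co\{Y\in\mathcal S:\varphi(X,Y)\}$ for every $X\in\mathcal S$.*

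*(b) Otherwise, there are affine functions $U_X:\{\pm1\}^N\to[1,H]$, with $U_{X^0}\equiv1$, such that $\varphi(X,Y)$ implies $U_Y(0)\ge U_X(Y)+1$.*

*Proof.* Pad the input to exponential length and apply Theorem 2. We obtain a verifier for $L$ that uses polynomial space and fewer than $\tau$ steps, where $\tau$ is a power of two with polynomially many digits. We may assume that at each step it tosses a coin $r\in\{\pm1\}$ and then receives one bit, ignoring what it does not need. Add a step counter. At step $\tau$, the verifier restarts if it has accepted, and otherwise has no next configuration.

One step is computed by a Boolean circuit of polynomial size. Let a *label* $d$ be a vector of signs recording a configuration, the prover's bit and the gate values of the step that produced it, and a flag. The flag is set in the initial label $d^0$ and cleared by every step. The relation "$d'$ follows $d$ under coin $r$" is a conjunction of constraints, each on a bounded number of bits.

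Write each point of the cube as $Y=(r,\nu,\nu d)$ with $r,\nu\in\{\pm1\}$. This defines its coin $r(Y)$ and its label $d(Y)$. Let $X^0:=(1,1,d^0)$, and let $\varphi(X,Y)$ state that $d(Y)$ follows $d(X)$ under $r(Y)$. The constraints still involve a bounded number of bits each, so $\varphi$ has a conjunctive normal form of polynomial size, with no variable repeated in a clause.

(a) Let $\mathcal S$ consist of the points from whose label the prover can continue forever, whatever the coins. Perfect completeness gives $X^0\in\mathcal S$. For $X\in\mathcal S$ and each $r$, choose a label $d_r$ that follows $d(X)$ under $r$ and has the same property. The four points $(r,\nu,\nu d_r)$ have mean zero.

(b) Let $V(d)$ be the supremum, over the prover's strategies, of the expected number of steps performed from $d$. The first run has at most $\tau$ steps, and each later run ends in a restart with probability at most $1/2$. Hence $V\le3\tau$.

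Let $W(d,r):=1+\max V(d')$, over the labels $d'$ that follow $d$ under $r$, and $W(d,r):=0$ if there is none. Then $V(d)=\frac12\big(W(d,1)+W(d,-1)\big)$. Take $H:=3\tau+2$, $U_{X^0}:\equiv1$, and $U_X(Y):=H-W(d(X),r(Y))$ for $X\ne X^0$. These functions are affine because they depend on one sign only. If $\varphi(X,Y)$ holds, then $Y\ne X^0$ and

$$U_Y(0)=H-V(d(Y))\ge H-W(d(X),r(Y))+1\ge U_X(Y)+1. \qquad ∎$$

**Theorem 6.** *Consider systems (1) with $\mathcal U=[-1,1]^m$ and $0\in\operatorname{int}(\mathcal Z)$. Given rational $A$, $B$, $C$, an initial state $y_0$ and $\varepsilon\in(0,1)$, all written in binary, it is $\mathrm{EXPTIME}$-hard to distinguish $\alpha^*(y_0)\ge1$ from $\alpha^*(y_0)\le1-\varepsilon$. In particular, no polynomial-time algorithm does so.*

*Proof.* Take the data of Proposition 3, and set

$$R:=24NH, \qquad Q:=4NH, \qquad \beta:=\frac{1}{12N}=\frac{2H}{R}.$$

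We write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a statement.

*Step 1: the system.* A state is a function $x(k,X,Y)$ on $\{1,\dots,3N\}\times\{\pm1\}^{2N}$ that is affine in $(X,Y)$ for each *phase* $k$. Its coordinates are its $3N(2N+1)$ coefficients. In this proof, inequalities are pointwise, $\|\cdot\|$ is the supremum norm, and $\mathbf 1$ is the constant function.

The phases $3i-2$, $3i-1$ and $3i$ form *stage* $i$. On them, let $c$ equal $1$, $Y_i$ and $-1$, and let $\rho_k$ equal $R^2$, $1$ and $1$, respectively. Define

$$(\mathcal Lx)(k,X,Y):=\rho_k\big(x(k+1,X,Y)-x(k,X,Y)\big), \qquad x(3N+1,X,Y):=x(1,Y,0),$$

and $A:=I/R-\mathcal L$. Then $\|A\|\le3R^2$. Moreover, $\mathcal Lx\le0$ at a maximum of $x$ and $\mathcal Lx\ge0$ at a minimum, so $A$ is invertible. Consider

$$\dot x=Ax-\mathbf 1+\sum_ju_jb_j+cw, \qquad u_j\in[0,3]. \tag{10}$$

There are two kinds of columns $b_j$.

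- For each phase and each literal, one column equals the truth value of the literal on that phase, and zero elsewhere.
- For each clause of $\varphi$, one column equals the number of its true literals minus one on phase $3N$, and zero elsewhere.

An affine function on a cube is its minimum plus a nonnegative combination of literals, whose coefficients sum to its maximum minus its minimum. The constant $1$ is the sum of two opposite literals. Hence every state between $0$ and $3$ is a combination of literal columns with coefficients in $[0,3]$. Given $w$, these columns can therefore make the total input in (10) equal to any $z$ with

$$cw-\mathbf 1\le z\le\mathbf 1. \tag{11}$$

Let $x_c:=A^{-1}\big(\mathbf 1-\frac32\sum_jb_j\big)$. In the variable $y=x-x_c$, system (10) has the form (1), with columns $\frac32b_j$ and unit bounded inputs. Its set $\mathcal Z$ is convex and symmetric, and has nonempty interior by (11). Thus $0\in\operatorname{int}(\mathcal Z)$.

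*Step 2: a family of states.* We index states by *modes* $s$, each with a stage $i$ and a sign $\sigma_s$. A mode stores a guess $\xi\in\{\pm1\}^N$ of $X$ and a guess $\eta$ of the first coordinates of $Y$. The string $\eta$ has length $i-1$ in the modes "wait", and length $i$ in the modes "high" and "low". We write $\eta+$ and $\eta-$ for its two extensions. Let $h$ count the disagreements on the guessed coordinates, and set

$$F_{\xi,\eta}(k,X,Y):=U_\xi(Y)-H\,h(X,\xi)-2H\,h(Y,\eta)+4\beta k .$$

This function is a state, with $\beta-Q\le F_{\xi,\eta}\le2H$. The table defines $x_s$ on stage $i$, and a mode $s^\dagger$ of opposite sign.

| $s$ | $\sigma_s$ | phase $3i-2$ | phase $3i-1$ | phase $3i$ | $s^\dagger$ |
|---|---|---|---|---|---|
| wait$(\xi,\eta)$ | $1$ | $F_{\xi,\eta}-\beta$ | $F_{\xi,\eta}-\beta[Y_i=1]$ | $F_{\xi,\eta-}$ | low$(\xi,\eta-)$ |
| high$(\xi,\eta)$ | $1$ | $F_{\xi,\eta}$ | $F_{\xi,\eta}$ | $F_{\xi,\eta}$ | low$(\xi,\eta)$ |
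| low$(\xi,\eta)$ | $-1$ | $-Q$ | $F_{\xi,\eta}-2Q[Y_i=1]$ | $F_{\xi,\eta}$ | wait$(\xi,\eta)$ if $i<N$, wait$(\eta,\emptyset)$ if $i=N$ |

On all other phases $x_s=-Q$, with one exception: for a low mode, $x_s=x_{s^\dagger}$ on the phase that cyclically follows $3i$. Let $\tilde x_s:=x_s+R^{-3}\sigma_sc$, so that $\|\tilde x_s\|\le3Q+1\le R$.

The functions $U_\xi$ are only available in case (b) of Proposition 3. However, the mode $s_0:=\text{wait}(X^0,\emptyset)$ only involves $U_{X^0}\equiv1$. In both cases we can thus compute in polynomial time

$$x_0:=R^{-8}\tilde x_{s_0}, \qquad y_0:=x_0-x_c, \qquad \varepsilon:=\frac{R^{-8}}{2+2\|x_c\|}.$$

*Step 3: if the word is in $L$, then $\alpha^*(y_0)\le1-\varepsilon$.* Let $\Psi$ consist of the evaluations at the points $(k,X,Y)$ with $X,Y\in\mathcal S$ and $\varphi(X,Y)$ true. We apply Proposition 1 to (10), with $G=\mathcal L^\top$, $\mu=-1/R$ and $\rho=R^2$.

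Assumption (a) holds because, for $Y\in\mathcal S$, Proposition 3(a) places the evaluation at $(1,Y,0)$ in $co(\Psi)$. Assumption (b) holds with $w_\psi=c(k,X,Y)$, because every $b_j$ is nonnegative at these points.

We have $x_0(1,X^0,Y)\ge R^{-8}$ for all $Y$, so $\Phi\big((1-\varepsilon)x_0+\varepsilon x_c\big)>0$. Since $\mu<0$, every controller admits an unbounded trajectory from $y=(1-\varepsilon)y_0$.

Suppose that the origin were resiliently reachable from $\alpha y_0$ with $\alpha\ge1-\varepsilon$. A convex combination of that controller with cancellation would reach the origin from $(1-\varepsilon)y_0$. It could then hold the state there, which is a contradiction.

*Step 4: two inequalities.* From now on the word is not in $L$. First,

$$x_{s^\dagger}\ge x_s \qquad\text{wherever } c=-\sigma_s. \tag{12}$$

For wait and high modes, the table gives equality. For a low mode, equality holds on the phase following $3i$, and $x_s\le-Q\le x_{s^\dagger}$ at all other points where $c=1$.

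Next, let $s':=\text{high}(\xi,\eta+)$ if $s=\text{wait}(\xi,\eta)$, and $s':=s$ otherwise. If $s=\text{low}(\xi,\eta)$ with $i=N$ and $\varphi(\xi,\eta)$ false, let $\chi_s$ be the column of a clause violated by $(\xi,\eta)$. Otherwise let $\chi_s:=0$. Set

$$P_s:=\mathcal Lx_s+R(x_{s'}-x_s)-H\chi_s .$$

We claim that

$$P_s-x_s/R\ge2\beta \qquad\text{wherever } c=\sigma_s. \tag{13}$$

At such points outside stage $i$, we have $P_s=0$ and $-x_s/R=1/6\ge2\beta$. Inside stage $i$ we have $x_s/R\le\beta$, so it suffices to check that $P_s\ge3\beta$.

- For a wait mode on phase $3i-2$, $P_s=R^2\big(4\beta+\beta[Y_i=-1]\big)+R\big(\beta-2H[Y_i=-1]\big)\ge4\beta$, since $R\beta=2H$.
- For a wait mode on phase $3i-1$ with $Y_i=1$, $P_s=5\beta-2H+R\beta=5\beta$.
- For a high mode, $P_s=4\beta\rho_k$ on phases $3i-2$ and $3i-1$.
- For a low mode, $P_s=4\beta$ on phase $3i-1$ with $Y_i=-1$, and $P_s=3\beta$ on phase $3i$ when $i<N$.

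The remaining case is a low mode on phase $3N$. With $\Delta:=h(X,\xi)+h(Y,\eta)$, we have

$$P_s=3\beta+\big(U_\eta(0)-U_\xi(Y)-1\big)+H(\Delta-\chi_s).$$

If $\Delta=0$ and $\varphi(\xi,\eta)$ holds, Proposition 3(b) gives $P_s\ge3\beta$. In every other case $\Delta-\chi_s\ge1$, because a clause violated by $(\xi,\eta)$ has at most $\Delta$ true literals at $(X,Y)$. The middle term is at least $-H$, so again $P_s\ge3\beta$. This proves (13).

*Step 5: if the word is not in $L$, then $\alpha^*(y_0)\ge1$.* For each mode and each $w\in\{\pm1\}$, let

$$z_s^w:=\begin{cases}R(\tilde x_{s'}-\tilde x_s)-A\tilde x_s-H\chi_s & \text{if } w=\sigma_s,\\ 2R^6(\tilde x_{s^\dagger}-\tilde x_s)-A\tilde x_s & \text{if } w=-\sigma_s.\end{cases}$$

Where $c=w$, the first expression is at least $2\beta-3/R\ge0$ by (13), and the second is at least $4R^3-3R^3\ge0$ by (12). Both have norm at most $R^8$. Hence $R^{-8}z_s^w$ satisfies (11).

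When $w=\sigma_s$, we also give the coefficient $HR^{-8}$ to the column $\chi_s$. We obtain admissible controls $u_s^{\pm}$, for $w=\pm1$, such that the velocity of (10) at $R^{-8}\tilde x_s$ is

$$R\cdot R^{-8}(\tilde x_{s'}-\tilde x_s) \ \text{ if } w=\sigma_s, \qquad 2R^6\cdot R^{-8}(\tilde x_{s^\dagger}-\tilde x_s) \ \text{ if } w=-\sigma_s .$$

We combine these controls as in the vertex control method of [16]. Let $q(t)$ be the distribution of the Markov chain on modes that starts at $s_0$, jumps from $s$ to $s'$ at rate $R\frac{1+\sigma_sw(t)}2$, and jumps from $s$ to $s^\dagger$ at rate $2R^6\frac{1-\sigma_sw(t)}2$. It solves a linear differential equation driven by $w$, so

$$u:=\sum_sq_s\Big(\frac{1+w}2u_s^++\frac{1-w}2u_s^-\Big)$$

defines a deterministic controller. By linearity, the trajectory from $x_0$ is $R^{-8}\sum_sq_s(t)\tilde x_s$. It is bounded uniformly in $w$.

Let $\bar y$ and $\bar u$ be this trajectory and its control in the form (1). For $0\le\alpha<1$, let $\theta(t):=\alpha-\delta t$. Then $y:=\theta\bar y$ starts at $\alpha y_0$, vanishes at time $\alpha/\delta$, and satisfies

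$$\dot y=Ay+\theta(B\bar u+Cw)+(1-\theta)z, \qquad z:=-\frac{\delta\bar y}{1-\theta}.$$

For small $\delta>0$, the signal $z$ stays in a fixed simplex contained in $\mathcal Z$. By Section III and the convexity of $\mathcal U$, a controller generates $y$. Thus $\alpha^*(y_0)\ge1$.

Steps 3 and 5 prove the hardness. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$, which is a consequence of the time hierarchy theorem. ∎

## VI. TEMPERATURE CONTROL EXAMPLE

The mechanism of Proposition 2(c) already appears in a row of three rooms with the structure studied in [1]. Let $\vartheta$ be the deviation from the target temperatures, with

$$\dot\vartheta=\begin{pmatrix}-4&2&0\\2&-3&1\\0&1&-5\end{pmatrix}\vartheta+u+\begin{pmatrix}2\\0\\-1\end{pmatrix}v+\begin{pmatrix}1\\1\\1\end{pmatrix}w .$$

The local units have ranges $u_1,u_3\in[-1,2]$ and $u_2\in[-2,1]$. A heat pump $v\in[0,1]$ warms room 1 by drawing heat from room 3. Control authority is lost over the central unit $w\in[-1,1]$. The drift matrix is Hurwitz, since its opposite is symmetric with leading principal minors $4$, $8$ and $36$.

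In the coordinates $x=(\vartheta_1,-\vartheta_2,\vartheta_3)$, and after changing the sign of $u_2$, the system has the form (2) with

$$G=\begin{pmatrix}-2&2&0\\2&-3&1\\0&1&-1\end{pmatrix}, \qquad \mu=6, \qquad b=(2,0,-1), \qquad c=(1,-1,1).$$

Let $z\in\mathcal Z$. Taking $w=1$ gives $z_1+z_3\ge0$, and taking $w=-1$ gives $z_2\ge0$. Thus $-\mathbf 1$ is a real eigenvector of $A^\top$ whose inner product with every $z\in\mathcal Z$ is nonpositive. According to [1, Theorem 3] and [2, Theorem 4], the building would not be resiliently stabilizable.

Suppose, however, that $\mathcal K(5)$ contains some $\psi\ne0$. Then $\Pi_-\psi$ or $\Pi_-J\psi$ is a positive multiple of $e_2$. By Proposition 2 and Corollary 1, $Je_2=(2,0,1)\in\mathcal K(4)$. Since $D=\operatorname{diag}(-2,-3,-1)$, applying $e^{2D}$ gives $(2e^{-4},0,e^{-2})\in\mathcal K(1)$. The inner product of this vector with $b$ is $4e^{-4}-e^{-2}<0$, which contradicts Proposition 2(a).

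Hence $\mathcal K(5)=\{0\}$, and the building is resiliently stabilizable by Corollary 2. The criteria of [1] and [2] remain sufficient, but they are not necessary for controllers with memory.

## VII. CONCLUSION

We showed that no algorithm decides whether a causal controller can stabilize a linear system after losing authority over one actuator, when the actuator ranges are arbitrary intervals. When stabilization is possible, the delay can exceed every computable bound while the max-min reach time stays bounded. With symmetric ranges, reaching a target or meeting a deadline is undecidable. With unstable drift and a tolerance written in binary, approximating the set of recoverable states is EXPTIME-hard.

Our results leave several questions open. We do not know the smallest dimension in which Problem 1 is undecidable. Theorem 3 does not cover resilience to all targets at once, which requires every eigenvalue of $A$ to have zero real part. It would also be useful to find classes of systems for which Problem 1 is decidable, and heat networks with a symmetric matrix $A$ are a natural candidate.
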